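\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\X{\mathcal{X}}
\def\IR{\mathbb{R}}
\def\E{{\bf E}}
\def\Prob{{\bf P}}
\def\one{{\bf 1}}

\begin{document}

\centerline{\Large\bf Exact Convergence Rates for an}
\smallskip
\centerline{\Large\bf Attractive-Repulsive MCMC Algorithm}
\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\begin{quote}
\noindent{\bf Abstract:}
Jiang et al.\ proved that a Metropolis-Hastings algorithm with annulus
proposals is geometrically ergodic for one planar particle which is both
attracted to and repelled from the origin. They also bounded the error of its
time-averaged law after $t$ steps by $39{,}900{,}000/t$. We determine how far
these conclusions extend to a systematic scan of any fixed number $N$ of
mutually repelling particles. Geometric ergodicity holds if and only if the
one-particle density $\rho(r)$ is $O(r)$ at the origin, so it fails for their
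main model. For that model, from every start with no particle on the unit
circle, the total variation distance is asymptotic to
$2\pi N\rho(0)^3\rho(1)^{-2}\,t^{-2}$. More generally, for the same starts, we
find the leading term of the error whenever $\rho(r)\sim\rho_0r^a$ with
$-1<a<1$. In this range the rate $1/t$ for time averages survives exactly when
$a>-1/2$. For the original one-particle chain and starting point, the best
replacement for $39{,}900{,}000$ lies between $3$ and $190$.
\end{quote}

\section{Introduction}

Convergence bounds for Markov chain Monte Carlo (MCMC) algorithms are often
proved for a small special case of the model of interest. One then wants to
know whether the same behaviour persists in the full model, and how far the
bound is from the truth. We study both questions for a planar particle
algorithm of Jiang, Liu, Lou, Rosenthal, Shangguan, Wang and Wu \cite{source}.
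They proved geometric ergodicity with one moving particle, and left the case of
several particles open. We show that geometric ergodicity extends to any number
of particles if a further particle is pinned at the origin, as in their
example. Without the pinned particle it fails, and we find the exact leading
term of the error.

\subsection{The Attractive-Repulsive Model}

Fix $N\ge1$ and $c_1,c_2>0$. Let $\X$ consist of the configurations
$x=(x_1,\dots,x_N)$ of distinct non-zero points of $\IR^2$, and write
$r_j=|x_j|$. A {\it weight} is a continuous function
$\omega:(0,\infty)\to(0,\infty)$ with $\lim_{r\to\infty}\omega(r)=1$ and
$\int_0^1r\,\omega(r)\,dr<\infty$. Our target distribution has density
\begin{equation}\label{model}
\Pi(x)=\frac1Z\prod_{j=1}^N\omega(r_j)\,
\exp\Big(-c_1\sum_jr_j-c_2\sum_{j<k}|x_j-x_k|^{-1}\Big).
\end{equation}
The main model of \cite{source} is $\omega\equiv1$; we call it the {\it free
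model}. Fixing an extra particle at the origin gives the {\it pinned model},
$\omega(r)=e^{-c_2/r}$. The planar results of \cite{source} concern the pinned
model with $N=1$ and $c_1=c_2=1$.

Let $\rho(r)$ be the marginal density of one particle, with respect to area, at
a point of norm $r$. By dominated convergence, $\rho/\omega$ extends to a
positive continuous function on $[0,\infty)$, which is $O(e^{-c_1r})$.

\subsection{The Annulus Algorithm}

To update particle $i$, located at $z$ with $|z|=r$, propose a uniform point
$y$ of the annulus
$$B_z=\{y:\ |r-1|<|y|<r+1\},$$
whose area is $4\pi r$. Thus the proposed radius $s=|y|$ has density $s/(2r)$
on $(|r-1|,r+1)$, and the proposed angle is uniform and independent of $s$.
Accept with the Metropolis-Hastings probability $\min(1,\mathcal R)$, where
\begin{equation}\label{ratio}
\mathcal R=\frac{r\,\omega(s)}{s\,\omega(r)}\,
e^{-c_1(s-r)+\Phi(z)-\Phi(y)},\qquad \Phi(y)=c_2\sum_{j\ne i}|y-x_j|^{-1}.
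\end{equation}
This is the update of \cite[Section~3]{source}; call its kernel $P_i$. For
several particles we use a systematic scan, as in \cite[Section~2]{source}, so
one {\it sweep} has kernel $P=P_1\cdots P_N$. The state after $t$ sweeps is
$X_t$. We study
$$
d_t(x)=\|P^t(x,\cdot)-\Pi\|,\qquad
\bar d_t(x)=\Big\|\frac1t\sum_{k=1}^tP^k(x,\cdot)-\Pi\Big\|,
$$
where $\|\mu\|=\sup_A|\mu(A)|$. We write $\|\mu\|_1$ for the total mass of
$|\mu|$.

\subsection{Background about Drift Conditions and Slow Convergence}

The chain is {\it geometrically ergodic} if $d_t(x)\le M(x)\varrho^t$ for some
$\varrho<1$ and some $\Pi$-a.e.\ finite $M$. A set is {\it small} if
$P^m(x,\cdot)\ge\epsilon Q$ for all its points $x$, for some $m\ge1$,
$\epsilon>0$ and probability measure $Q$. We use the following standard result
\cite[Theorems~15.0.1 and~16.0.1]{MT}.

\paragraph{Proposition 1:}
Consider a $\phi$-irreducible aperiodic chain with stationary distribution
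$\Pi$. Suppose $V:\X\to[1,\infty)$ has small sublevel sets, and
$PV\le\lambda V+b$ with $\lambda<1$ and $b<\infty$. Then there are $M<\infty$
and $\varrho<1$ with $d_t(x)\le MV(x)\varrho^t$ for all $x$ and $t$.

\medskip
In the other direction, Roberts and Tweedie \cite{RT} showed that holding
probabilities with essential supremum one rule out geometric ergodicity. For
$N=1$ this gives the negative half of our Theorem~1. For $N>1$ we adapt their
idea to one particle which is held while the rest move; see \cite{JRR} for
related results on componentwise samplers. Geometric convergence is known for
several diffusions with Coulomb repulsion \cite{LM,BM}, but these have no
rejection step.

For slower chains, drift conditions give polynomial upper bounds
\cite{JR,DFMS} and also lower bounds \cite{Hairer,Bresar}. These methods
address the order of decay, and do not identify its constant. Renewal theory
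expresses the leading term through the tail of a return time
\cite{Rogozin,Sarig,Gouezel}, and we use its classical scalar form. The main
work here is to find that tail, and the law of the chain on the tail event,
for an interacting system. We know of no previous convergence rate for the
annulus algorithm with $N>1$.

\subsection{Organisation of the Paper}

Section~2 characterises geometric ergodicity. Section~3 contains the main
result, on exact polynomial rates. Section~4 treats the time averages which are
bounded by shift coupling. All proofs are in Section~5.

\section{$N$ Particles in $\IR^2$: A Criterion for Geometric Ergodicity}

We first find exactly how much repulsion from the origin is needed.

\medskip\noindent{\bf Theorem 1.}
For any $N\ge1$, any $c_1,c_2>0$ and any weight $\omega$, the annulus algorithm
for \eqref{model} is geometrically ergodic if and only if
$$\sup_{r>0}\ \omega(r)/r<\infty.$$
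In that case there are $\theta>0$, $M<\infty$ and $\varrho<1$ with
$d_t(x)\le M\varrho^t\sum_je^{\theta r_j}$ for all $x\in\X$ and all $t$.

\medskip
So, for every $N$, the pinned model is geometrically ergodic and the free model
is not. The central potential $1/r$ of \cite{source} can be weakened near the
origin to $\log(1/r)$, but not to any smaller multiple of $\log(1/r)$.

\medskip\noindent{\bf Remark.}
Throughout, $N$ is fixed. We do not estimate how $M$, $\varrho$, or the error
terms below depend on $N$.

\section{Weak Central Forces: Exact Polynomial Rates}

Now suppose that
\begin{equation}\label{power}
\omega(r)\sim\omega_0\,r^a\quad\hbox{as }r\downarrow0,\qquad\omega_0>0.
\end{equation}
For $-1<a<1$, let $\rho_0=\lim_{r\downarrow0}\rho(r)/r^a$, and put
$$
\beta=1-a,\qquad\alpha=\frac{2+a}{1-a},\qquad
\gamma=\frac{\rho(1)}{\rho_0},\qquad
\kappa=\frac{2\pi N\rho_0\,\Gamma(\alpha)}{\beta\,\gamma^\alpha}.
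$$
Let $\Pi_0$ be the distribution \eqref{model} for $N-1$ particles with weight
$\omega(r)e^{-c_2/r}$. Let $\Pi_*$ place a uniformly chosen particle at the
origin, and the others according to $\Pi_0$.

\medskip\noindent{\bf Theorem 2.}
Assume \eqref{power} with $-1<a<1$, and let $x\in\X$ have $r_j\ne1$ for all
$j$. Then as $t\to\infty$:

\smallskip\noindent{\bf (a)} up to a signed measure of $\|\cdot\|_1$ norm
$o(t^{-\alpha})$,
$$
P^t(x,dy)=\Big(1+\kappa\,t^{-\alpha}-\sum_{i=1}^Ne^{-\gamma t|y_i|^\beta}\Big)
\,\Pi(dy);
$$
{\bf (b)} $d_t(x)\sim\kappa\,t^{-\alpha}$;

\smallskip\noindent{\bf (c)} for every bounded continuous $f:\IR^{2N}\to\IR$,
$$t^\alpha\big(\E_xf(X_t)-\Pi(f)\big)\to\kappa\big(\Pi(f)-\Pi_*(f)\big).$$

\medskip
The free model has $a=0$. So, for all $N$, $c_1$, $c_2$ and all such $x$,
$$\lim_{t\to\infty}t^2\,d_t(x)=\frac{2\pi N\rho(0)^3}{\rho(1)^2}.$$
For $N=1$ the limit equals $c_1^2e^{2c_1}$. By (c), the leading bias in the free
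model is a multiple of the difference between the free and pinned expectations.

The mechanism is as follows. A particle at a small radius $r$ is rarely allowed
to leave. While it waits, the other particles equilibrate around it, and its
escape rate averages out to $\gamma r^\beta$. Radii of order $t^{-1/\beta}$
are filled equally slowly, so at time $t$ they are still under-represented. The
missing mass is spread over the rest of the space in proportion to $\Pi$.

\medskip\noindent{\bf Remark.}
The condition $r_j\ne1$ cannot be dropped from (a). Take the free model with
$N=1$ and $|x|=1$. The first step enters $\{r<\delta\}$ with probability
$\delta^2/4$, and for $\delta\le1/2$ each later step leaves it with probability
at most $2\delta$. Hence $P^t(x,\{r<u/t\})\ge u^2(1-2u)/(4t^2)$ for large $t$.
Formula (a) would give at most $(\pi\rho_0\gamma u^3+o(1))/t^2$, which is
smaller when $u$ is small.

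\section{Time Averages and Shift Coupling}

Suppose a chain started at $x$ and a stationary chain are coupled so that
$X_{T+k}=X'_{T'+k}$ for all $k\ge0$. The shift-coupling inequality
\cite{AT,RR} states that
\begin{equation}\label{shift}
t\,\bar d_t(x)\le\E\max(T,T').
\end{equation}
This is the route to the $O(1/t)$ bound in \cite{source}. That order persists
well after geometric ergodicity is lost, and has its own threshold.

\medskip\noindent{\bf Theorem 3.}
Assume \eqref{power} with $a>-1$, and let $x\in\X$ have $r_j\ne1$ for all $j$.
If $a>-1/2$, then $t\,\bar d_t(x)$ has a finite positive limit. Otherwise
$$
\bar d_t(x)\sim\frac{\kappa\log t}t\quad(a=-\tfrac12),\qquad\qquad
\bar d_t(x)\sim\frac{\kappa\,t^{-\alpha}}{1-\alpha}\quad(-1<a<-\tfrac12).
$$

In the last two cases, \eqref{shift} shows that every shift coupling has
$\E\max(T,T')=\infty$. The free model lies between the thresholds $a=-1/2$ and
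$a=1$.

Finally we return to the chain and starting point for which \cite{source}
obtained $t\,\bar d_t(x)\le39{,}900{,}000$.

\medskip\noindent{\bf Theorem 4.}
For $N=1$, $c_1=1$, $\omega(r)=e^{-1/r}$ and $x=(1,0)$,
$$
t\,\bar d_t(x)\le190\quad\hbox{for all }t\ge1,\qquad\hbox{and}\qquad
\liminf_{t\to\infty}t\,\bar d_t(x)>3.
$$

The upper bound uses a one-step minorization and an additive drift condition, as
in known bounds for Poisson's equation (see e.g.\ \cite{GLL}).

\section{Theorem Proofs}

Below, $c$ and $c'$ are positive constants which may depend on the model and may
change from line to line. We put $v(r)=\min(1,r/\omega(r))$ and
$\Delta_t=P^t(x,\cdot)-\Pi$.

\subsection{Proof of Theorem 1}

Suppose $\omega(r)/r$ is bounded, so that $\inf v>0$. By Lemma~1 below, every
set $\{\max_jr_j\le R\}$ is small, with the same measure $Q$. Hence the chain is
$Q$-irreducible, and it is aperiodic by Lemma~1(b). By Lemma~2, Proposition~1
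applies to $V=\sum_jV_j$. This gives the stated bound.

Conversely, suppose $\omega(r)/r$ is unbounded, necessarily near $0$. Fix
$0<\delta<1/2$. If $r_1<\delta/2$ and $r_j\ge\delta$ for all $j\ge2$, then by
\eqref{ratio} an update of particle $1$ is accepted with probability at most
$c_\delta\,r_1/\omega(r_1)$. This is below $\delta^2$ for a non-empty open set
of values $r_1<\delta/2$. Also, any proposal has radius below $\delta$ with
probability at most $\delta^2$, since such a proposal requires a current radius
above $1/2$.

Thus, from a set of starts $x$ of positive $\Pi$-measure, with probability at
least $(1-\delta^2)^{Nt}$ particle $1$ stays fixed and the other radii stay at
least $\delta$ for $t$ sweeps. The first marginal of $\Pi$ has no atoms, so
$d_t(x)\ge(1-\delta^2)^{Nt}$ on that set. Since $\delta$ is arbitrary, no
$\varrho<1$ is possible. \qed

\medskip
It remains to prove the two lemmas. Both hold for every weight.

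\paragraph{Lemma 1.}
{\bf (a)} Wherever the other particles are, a particle at radius $r$ moves at
its update with probability at least $c\,v(r)$.

\noindent{\bf (b)} There are a set $C\subseteq\{\min_jr_j\ge3/4\}$ with
$\Pi(C)>0$, a probability measure $Q$ with $Q(C)=1$, and $\epsilon>0$, such
that $P(x,\cdot)\ge\epsilon Q$ for $x\in C$.

\noindent{\bf (c)} Let $S_R=\{x:r_j\le R$ and $v(r_j)\ge1/R$ for all $j\}$. For
each $R$ there is $m$ with $\inf_{x\in S_R}P^m(x,C)>0$.

\begin{proof}
If $s\ge1/2$ and $y$ is at distance at least $\eta$ from the other particles,
then
\begin{equation}\label{accept}
\mathcal R\ge\frac{r\,\inf_{s\ge1/2}\omega(s)}{(r+1)\,\omega(r)}\,
e^{-c_1-c_2N/\eta}\ge c_\eta\,v(r).
\end{equation}
A disc of radius $\eta$ covers at most a fraction $\eta/s$ of a circle of radius
$s$. With $\eta=1/(4N)$, at least half of the angles therefore qualify. So,
conditionally on any proposed radius $s\ge1/2$, the acceptance probability is at
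least $c\,v(r)$. Since $s\ge\max(r,1)$ with probability at least $1/2$, this
proves (a).

For (b), choose disjoint closed discs $C_1,\dots,C_N$ in
$\{1.4\le|y|\le1.6\}$. Let $Q$ be uniform on $\prod_jC_j$, and let
$$C=\prod_jC_j\ \cup\ \{x:\ 3/4\le r_j\le5/4\hbox{ for all }j\}.$$
Consider a sweep from $C$ which moves the particles successively into
$C_1,\dots,C_N$. At the turn of particle $j$, its annulus contains $C_j$, and
the distance from $C_j$ to all other particles is bounded below. By
\eqref{accept}, the density of each of these moves is bounded below.

For (c), call an update {\it good} if it is accepted and the new radius lies in
$[3/4,5/4]$ when $r\le3/2$, or in $(r-1,r-1/2)$ when $r>3/2$. Such a radius is
proposed with probability at least $1/8$. It exceeds $1/2$, and $v$ is bounded
below on $[1/2,\infty)$. So from $S_R$, with probability bounded below, all
updates in the first $m=\lceil2R\rceil+1$ sweeps are good. They end in $C$.
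\end{proof}

\paragraph{Lemma 2.}
Let $\theta=\min(c_1/2,1/4)$. There are functions $V_j$ with
$e^{\theta r_j}\le V_j\le2e^{\theta r_j}$, and constants $\lambda<1$ and
$b<\infty$, such that $PV_j\le\lambda V_j+b$.

\begin{proof}
Since $\theta<c_1$, we can choose $L$ so large that
$$I:=\frac12\int_0^1(1-e^{-\theta h})
\big(1-e^{(\theta-c_1)h+c_2N/L}\big)\,dh>0.$$
Call particle $j$ {\it crowded} if another particle is within distance $L$ of
it. Put $V_j=2e^{\theta r_j}$ if it is crowded, and $V_j=e^{\theta r_j}$ if not.
Let $r=r_j\to\infty$; all $o(1)$ terms below are uniform in the other particles.

At the update of particle $j$, the law of $s-r$ tends in total variation to the
uniform law on $(-1,1)$. Except with probability $O(r^{-1/2})$, the proposal $y$
is farther than $r^{1/4}$ from all other particles. In that case $y$ is not
crowded, and $\mathcal R=(1+o(1))e^{-c_1(s-r)+\Phi(z)}$. In particular, inward
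proposals are accepted with probability $1-o(1)$.

If the particle is crowded, such an inward move at least halves $V_j$, and no
outcome multiplies $V_j$ by more than $e^\theta$. Hence
$P_jV_j/V_j\le\frac14+\frac12e^\theta+o(1)\le0.9+o(1)$. If it is not crowded,
then $\Phi(z)\le c_2N/L$, and
$$
\frac{P_jV_j}{V_j}\le1+\frac12\int_0^1\Big[(e^{-\theta h}-1)
+(e^{\theta h}-1)e^{-c_1h+c_2N/L}\Big]dh+o(1)=1-I+o(1).
$$

An update of a particle $k\ne j$ can at most double $V_j$, and only by landing
within $L$ of $x_j$. This requires $r_k\ge r-L-1$, so it has probability
$O(1/r)$. Thus $P_kV_j\le(1+o(1))V_j$. Composing the $N$ updates gives
$PV_j\le\lambda V_j$ for large $r_j$, with $\lambda<1$. For the remaining $r_j$,
use $PV_j\le2e^{\theta(r_j+1)}$.
\end{proof}

\subsection{Proof of Theorem 2}

With $C,Q,\epsilon$ from Lemma~1(b), define the sub-Markov kernel
$$K(x,\cdot)=P(x,\cdot)-\epsilon\one_C(x)\,Q(\cdot).$$
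In the splitting construction of \cite{Nummelin}, a sweep started in $C$ is a
{\it regeneration} with probability $\epsilon$, and its outcome then has law
$Q$. If $\tau$ is the first regeneration, then
$K^t(x,A)=\Prob_x(X_t\in A,\ \tau>t)$.

Put $G_t(y)=\sum_ie^{-\gamma t|y_i|^\beta}$. We have $\rho(r)\le c\,r^a$ for all
$r>0$. Rescaling $r$ by $t^{1/\beta}$ and using dominated convergence gives
$$
t^\alpha\,\Pi(G_t)\to2\pi N\rho_0\int_0^\infty r^{1+a}e^{-\gamma r^\beta}dr
=\kappa.
$$
Lemmas~3 and~5 below show that
\begin{equation}\label{inputs}
K^t1(x)=o(t^{-\alpha}),\qquad\|\Pi K^t-G_t\Pi\|_1=o(t^{-\alpha}).
\end{equation}
In particular, $\Pi K^t1\sim\kappa t^{-\alpha}$.

Let $q_k=QK^k1$ and $\bar\epsilon=\epsilon\,\Pi(C)$. Iterating
$\Pi=\Pi K+\bar\epsilon Q$ gives
$$
\Pi=\bar\epsilon\sum_{k\ge0}QK^k,\qquad
\Pi K^t1=\bar\epsilon\sum_{k\ge t}q_k.
$$
Since $q_k$ is non-increasing, it follows that $q_k=O(k^{-\alpha-1})$. Also
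$q_0=1$, $q_1=1-\epsilon$ and $\sum_kq_k=1/\bar\epsilon$.

Let $e_t=\epsilon\,\Delta_t(C)$. Then $\Delta_{t+1}=\Delta_tK+e_tQ$, so
\begin{equation}\label{renewal}
\Delta_{t+1}=K^{t+1}(x,\cdot)-\Pi K^{t+1}+\sum_{k=0}^te_{t-k}\,QK^k.
\end{equation}
The left side has total mass zero. Hence \eqref{inputs} gives
$\sum_{k=0}^te_{t-k}q_k\sim\kappa t^{-\alpha}$. Convolving with the inverse of
$(q_k)$ and using Lemma~6, we obtain $e_t\sim\kappa\bar\epsilon\,t^{-\alpha}$.
By Lemma~6(a) applied to the measures $QK^k$, the sum in \eqref{renewal} is then
$\kappa t^{-\alpha}\Pi+o(t^{-\alpha})$ in $\|\cdot\|_1$. Together with
\eqref{inputs}, this proves (a).

Since $d_t(x)$ is the mass of the positive part of $\Delta_t$, (a) gives
$$t^\alpha d_t(x)=\Pi\big((\kappa-t^\alpha G_t)^+\big)+o(1).$$
As $t^\alpha G_t\to0$ pointwise on $\X$, bounded convergence proves (b).

Finally, let $\Pi_z$ be the conditional density of the other particles given
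$x_i=z$. It is proportional to the $(N-1)$-particle density \eqref{model} times
$\exp(-c_2\sum_{j\ne i}|x_j-z|^{-1})$. By dominated convergence,
\begin{equation}\label{cond}
\Pi_z\to\Pi_0\ \hbox{ pointwise and in $L^1$ as }z\to0,\qquad
\sup_{|z|\le1}\Pi_z\le c\prod_{j\ne i}\omega(r_j)e^{-c_1r_j}.
\end{equation}
The same rescaling as above now gives $t^\alpha\Pi(fG_t)\to\kappa\Pi_*(f)$, and
(c) follows from (a). \qed

\medskip
We now prove the lemmas used above. Since $0<\beta<2$ and $2+a<3$, we can fix
$p,p'$ with
$$\max(2,2+a)<p<3,\qquad p-2<p'<\min(1,p-\beta).$$
Note that $p/\beta>\alpha$. Put
$$w(r)=r^{-p}+|r-1|^{-p'},\qquad W(x)=\sum_j\big(V_j(x)+w(r_j)\big).$$
Thus $W(x)$ is finite exactly when no $r_j$ equals $1$. The second term of $w$
is needed because small radii are entered from radii close to $1$. The next
proof uses the polynomial drift method of \cite{JR,DFMS}.

\paragraph{Lemma 3.} $K^t1(x)\le c\,W(x)\,t^{-p/\beta}$ for all $x\in\X$ and
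$t\ge1$.

\begin{proof}
Let $\bar w(r)$ be the mean of $w(s)$ under a proposal from radius $r$. Then
\begin{equation}\label{wbar}
\bar w(r)\le c\,\big(1+r^{-p'}+|r-1|^{2-p}\big).
\end{equation}
Indeed, for $r\le1/2$ the density of $s$ is at most $1/r$ on $(1-r,1+r)$. For
$1/2\le r\le3$ it is at most $s$ and is supported in $(|r-1|,4)$. For $r\ge3$ we
have $w(s)\le2$.

A sweep changes $r_j=r$ only at the update of particle $j$. By Lemma~1(a), the
mean of $w(r_j)$ after the sweep is at most $w(r)-c\,v(r)w(r)+\bar w(r)$. As
$r\to0$, the product $vw$ has order $r^{\beta-p}$. As $r\to1$, it has order
$|r-1|^{-p'}$. In both limits $\bar w=o(vw)$, by the choice of $p'$. Away from
$0$ and $1$, both $w$ and $\bar w$ are bounded. So, with
$\zeta=\beta/p\in(0,1)$,
\begin{equation}\label{wdrift}
P[w(r_j)]\le w(r_j)-c\,w(r_j)^{1-\zeta}+c'.
\end{equation}
Add these inequalities to those of Lemma~2. Every sublevel set of $W$ lies in
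some $S_R$, so for a suitable $R$,
$$PW\le W-c\,W^{1-\zeta}+c'\one_{S_R}.$$

By Lemma~1(c), there are $m$ and $\epsilon'>0$ with
$K^{m+1}1\le P^mK1\le1-\epsilon'$ on $S_R$. Put
$U=W+(c'/\epsilon')\sum_{k=0}^mK^k1$. Then $KU\le U-c\,W^{1-\zeta}$, and $U/W$
is bounded. Hence $(KU)^\zeta\le U^\zeta-c_3$ for some $c_3>0$.

The function $F_t(y)=(y^\zeta+c_3t)^{1/\zeta}$ is non-negative and concave on
$[0,\infty)$. By Jensen's inequality,
$K[F_{t+1}(U)]\le F_{t+1}(KU)\le F_t(U)$. Therefore
$(c_3t)^{1/\zeta}K^t1\le K^t[F_t(U)]\le U$.
\end{proof}

The next lemma is the averaging step. Fix $i$, and let $\widehat\Pi_z$ be the
law on $\X$ under which $x_i=z$ and the other particles have law $\Pi_z$.

\paragraph{Lemma 4.} If $t\to\infty$ and $t|z|^\beta\to u\in(0,\infty)$, then
$\|\widehat\Pi_zK^t-e^{-\gamma u}\widehat\Pi_z\|_1\to0$.

\begin{proof}
Start the chain from $\widehat\Pi_z$, with $r=|z|<1/2$. Let $\sigma$ be the
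first sweep in which particle $i$ moves.

\smallskip\noindent{\bf Step 1: the mean escape rate.}
Let $\chi_z(\xi)$ be the probability that an update of particle $i$ is accepted
when the others are at $\xi$, and put $g_z=\chi_z/r^\beta$. Writing ``avg'' for
a uniform average,
$$
g_z(\xi)=\mathop{\rm avg}_{y\in B_z}\ \min\Big(r^{-\beta},\
\frac{r^a}{\rho(r)}\,\frac{\Pi(y,\xi)}{|y|\,\Pi_z(\xi)}\Big).
$$
The function $y\mapsto\Pi(y,\xi)$, set to zero at collisions, is continuous near
the unit circle. So for each $\xi$, as $z\to0$,
$$
g_z(\xi)\to g_0(\xi):=\frac1{\rho_0\,\Pi_0(\xi)}
\mathop{\rm avg}_{|y|=1}\Pi(y,\xi).
$$
Integrating over $\xi$ gives $\Pi_0(g_0)=\gamma$, and
$$
\Pi_z(g_z)\le\frac{r^a}{\rho(r)}\mathop{\rm avg}_{y\in B_z}
\frac{\rho(|y|)}{|y|}\to\gamma.
$$
For $N>1$ the function $g_0$ is unbounded, since a close neighbour can expel the
particle. We therefore truncate. Let $g_z^\Lambda=\min(g_z,\Lambda)$ and
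$\gamma_\Lambda=\Pi_0(g_0^\Lambda)$. By \eqref{cond},
$\Pi_z(g_z^\Lambda)\to\gamma_\Lambda$. Hence
\begin{equation}\label{ui}
\limsup_{z\to0}\Pi_z(g_z-g_z^\Lambda)\le\gamma-\gamma_\Lambda,
\qquad\hbox{and}\quad\gamma_\Lambda\uparrow\gamma\hbox{ as }\Lambda\to\infty.
\end{equation}

\smallskip\noindent{\bf Step 2: averaging.}
The {\it frozen chain} omits all updates of particle $i$. Each of its updates
preserves $\Pi_z$. Let $Y_k$ be its state at the turn of particle $i$ in sweep
$k$. Then $(Y_k)$ is stationary.

For $z=0$ this is, after relabelling, the annulus algorithm for $N-1$ particles
with weight $\omega(r)e^{-c_2/r}$. It is ergodic by Theorem~1. (For $N=1$ it is
a chain on one point.) For fixed $m$, the law of $(Y_1,\dots,Y_m)$ converges in
total variation, as $z\to0$, to its law for $z=0$. This follows from
\eqref{cond} by induction on the updates, because the proposals do not depend on
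$z$ and the acceptance probabilities converge pointwise.

Splitting time into blocks of length $m$ and using stationarity,
$$
\E\Big|\frac1t\sum_{k=1}^tg_z^\Lambda(Y_k)-\gamma_\Lambda\Big|\le
\E\Big|\frac1m\sum_{k=1}^mg_z^\Lambda(Y_k)-\gamma_\Lambda\Big|+\frac{\Lambda m}t.
$$
The right side converges to the value of its first term for $z=0$. That value
tends to $0$ as $m\to\infty$, by the ergodic theorem. With \eqref{ui}, we
conclude that $\sum_{k\le t}\chi_z(Y_k)\to\gamma u$ in $L^1$. Also, since
$\chi_z\le1$,
$$
\E\sum_{k\le t}\chi_z(Y_k)^2\le tr^\beta\big[\Pi_z(g_z-g_z^\Lambda)
+\Lambda\,\Pi_z(\chi_z)\big].
$$
Since $\Pi_z(\chi_z)\to0$, \eqref{ui} shows that the left side tends to $0$. As
$|e^{-\chi}-(1-\chi)|\le\chi^2$ on $[0,1]$, it follows that
$$J_t:=\prod_{k=1}^t\big(1-\chi_z(Y_k)\big)\to e^{-\gamma u}\quad\hbox{in }L^1.$$

Construct the true chain so that it agrees with the frozen chain until particle
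$i$ moves. Given all the frozen updates, the event $\{\sigma>t\}$ has
probability $J_t$. After $t$ sweeps the frozen chain has law $\Pi_z$. Hence
\begin{equation}\label{stuck}
\big\|\Prob(X_t\in\cdot\,,\ \sigma>t)-e^{-\gamma u}\widehat\Pi_z\big\|_1
\le\E|J_t-e^{-\gamma u}|\to0.
\end{equation}

\smallskip\noindent{\bf Step 3: after the escape.}
The chain is outside $C$ while $x_i=z$, so $\sigma>t$ implies $\tau>t$. It
remains to prove that $\Prob(\sigma\le t<\tau)\to0$.

Let $W'=W-w(r_i)$. Lemma~2 and \eqref{wdrift} give $PW'\le W'+c$, and
\eqref{cond} gives $\widehat\Pi_z(W')\le c$. Thus
$\E W'(X_{\min(\sigma,t)})=O(t)$. On $\{\sigma\le t\}$, the new position of
particle $i$ is one of at most $t$ proposals made from $z$. So by \eqref{wbar},
$$
\E[W(X_\sigma);\,\sigma\le t]\le O(t)+t\,\bar w(r)
=O(t^{1+p'/\beta})=o(t^{p/\beta}).
$$
By the strong Markov property and Lemma~3,
$\Prob(\sigma\le(1-\eta)t,\ \tau>t)\to0$ for each $\eta\in(0,1)$. Applying
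\eqref{stuck} at times $\lfloor(1-\eta)t\rfloor$ and $t$ gives
$$\Prob\big((1-\eta)t<\sigma\le t\big)\to e^{-\gamma(1-\eta)u}-e^{-\gamma u}.$$
Now let $\eta\downarrow0$.
\end{proof}

\paragraph{Lemma 5.} $\|\Pi K^t-G_t\Pi\|_1=o(t^{-\alpha})$.

\begin{proof}
Fix $\ell>0$ and let $\delta=\ell\,t^{-1/\beta}$. Two radii are both at most
$\delta$ with $\Pi$-probability $O(\delta^{2(2+a)})=o(t^{-\alpha})$. So, up to a
measure of norm $o(t^{-\alpha})$,
$$\Pi=\one\{\min_jr_j>\delta\}\,\Pi+\sum_i\one\{r_i\le\delta\}\,\Pi.$$
Apply $K^t$. Since $\theta<c_1$, $p'<1$ and $p>2+a$, the integral of $W$ against
the first term is at most $c\,\delta^{2+a-p}$ for large $t$. By Lemma~3, this
term contributes mass at most $c\,\ell^{2+a-p}t^{-\alpha}$.

The $i$th remaining term contributes
$\int_{|z|\le\delta}\rho(|z|)\,\widehat\Pi_zK^t\,dz$. Substitute
$z=t^{-1/\beta}z'$. By Lemma~4 and dominated convergence, this integral differs
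from $\one\{r_i\le\delta\}\,e^{-\gamma tr_i^\beta}\,\Pi$ by $o(t^{-\alpha})$ in
norm. Therefore
$$
\limsup_{t\to\infty}t^\alpha\|\Pi K^t-G_t\Pi\|_1\le c\,\ell^{2+a-p}
+c\int_\ell^\infty r^{1+a}e^{-\gamma r^\beta}dr,
$$
with $c$ independent of $\ell$. Let $\ell\to\infty$.
\end{proof}

The last lemma is classical in renewal theory (cf.\ \cite{Rogozin}). We include
a short proof.

\paragraph{Lemma 6.} Let $\alpha>0$.

\noindent{\bf (a)} If $h_t$ are real with $t^\alpha h_t\to\kappa'$, and $n_k$ are
elements of a Banach space with norms $O(k^{-\alpha-1})$, then
$t^\alpha\sum_{k=0}^th_{t-k}n_k\to\kappa'\sum_kn_k$.

\noindent{\bf (b)} If $1=q_0>q_1\ge q_2\ge\dots\ge0$ and $q_k=O(k^{-\alpha-1})$,
then the convolution inverse $(n_k)$ of $(q_k)$ satisfies
$n_k=O(k^{-\alpha-1})$ and $\sum_kn_k=1/\sum_kq_k$.

\begin{proof}
For (a), use dominated convergence on the terms with $k\le t/2$. The other terms
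have total norm $O(t^{-\alpha-1})\sum_{j\le t/2}|h_j|=o(t^{-\alpha})$.

For (b), let $\hat q(z)=\sum_kq_kz^k$. Then
$(1-z)\hat q(z)=1-\sum_{k\ge1}(q_{k-1}-q_k)z^k$. The last sum is a probability
generating function with positive mass at $k=1$, so in the closed unit disc it
equals $1$ only at $z=1$. Since $\hat q(1)>0$, the function $\hat q$ has no zero
in that disc. Wiener's lemma states that the reciprocal of such an absolutely
convergent power series is absolutely convergent. So $n\in\ell^1$, with the
stated sum.

Choose a finite truncation $n'$ of $n$ such that $f=\delta_0-n'*q$ has $\ell^1$
norm at most $1/2$. Then $f_k=O(k^{-\alpha-1})$ and $n=n'*\sum_{m\ge0}f^{*m}$.
Among $m$ indices with sum $k\ge1$, one is at least $k/m$. Hence
$|f^{*m}_k|\le c\,m2^{-m}(k/m)^{-\alpha-1}$ for $m\ge1$. Summing over $m$
proves (b).
\end{proof}

\subsection{Proof of Theorem 3}

Let $a>-1/2$. Then $\sum_kd_k(x)<\infty$: this follows from Theorem~1 if
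$a\ge1$, and otherwise from Theorem~2, since $\alpha>1$. So
$\mu=\sum_{k\ge1}\Delta_k$ converges in norm, and $t\,\bar d_t(x)\to\|\mu\|$.
Moreover $\mu-\mu P=\Delta_1$, which is non-zero because $P(x,\cdot)$ has bounded
support. Hence $\mu\ne0$.

Let $-1<a\le-1/2$. Then $\alpha\le1$, so
$\Sigma_t=\sum_{k=1}^tk^{-\alpha}\to\infty$. By Theorem~2(b),
$t\,\bar d_t(x)\le(\kappa+o(1))\Sigma_t$. For $A=\{\min_jr_j>\delta\}$,
Theorem~2(a) gives $\Delta_k(A)\sim\kappa\Pi(A)k^{-\alpha}$. Hence
$t\,\bar d_t(x)\ge(\kappa\Pi(A)+o(1))\Sigma_t$. Letting $\delta\downarrow0$
shows that $t\,\bar d_t(x)\sim\kappa\Sigma_t$, as claimed. \qed

\subsection{Proof of Theorem 4}

Let $H(r)=r+1/r$. Accepted moves have a uniform angle, and their radius has the
sub-probability density
$$k(r,s)=\tfrac12\min\big(s/r,\ e^{H(r)-H(s)}\big),\qquad|r-1|<s<r+1.$$
As noted in \cite{source}, the acceptance ratio is $f(r)/f(s)$, where
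$f(r)=re^{H(r)}$ decreases up to $(\sqrt5-1)/2$ and then increases.

Put $\xi=\Pi(1/r)$. The derivatives of $r^2e^{-H}$ and $re^{-H}$ integrate to
zero, which gives $\Pi(r)=2+\xi$ and $\Pi(r^{-2})=1-\xi$. By Jensen's
inequality, $\xi(2+\xi)\ge1$ and $\xi^2\le1-\xi$. Thus
\begin{equation}\label{mean}
1+\sqrt2\le\Pi(r)\le2.62.
\end{equation}

\medskip\noindent{\bf Upper bound.}
Now take $C=\{1/2\le r\le3/2\}$. For $r,s\in[1/2,3/2]$,
$$e^{H(r)-H(s)}\ge1-(s-1)^2/s\ge\min(s,5/6).$$
So on $C$ we have $k(r,s)\ge\min(s/3,5/12)$ for $1/2<s<3/2$. Integrating gives
$P\ge\epsilon Q$ on $C$, with $\epsilon=31/96$ and $Q(C)=1$. Define $K$ as
before. Let $F=3$ for $r<1/2$, let $F=0$ on $C$, and let $F=30(r-2/3)$ for
$r>3/2$. We claim that
\begin{equation}\label{additive}
PF\le F-1\ \hbox{ off }C,\qquad PF\le54\epsilon-1\ \hbox{ on }C.
\end{equation}

\noindent{\bf Case 1:} $r<1/2$. Every proposal lies in $C$, and is accepted with
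probability at least $f(1/2)/f(3/2)=e^{1/3}/3$. Hence $PF\le2$.

\medskip\noindent{\bf Case 2:} $r>3/2$. All inward proposals are accepted. Also
$H(r)-H(r+h)\le-h+1/(r(r+1))$ for $0\le h\le1$. So the mean change in radius is
at most
$$m(r)=-\frac14+\frac1{6r}+\Big(\frac12-\frac1e\Big)e^{1/(r(r+1))}.$$
This function is convex and decreasing, with $m(3/2)<0.035$ and
$m(5/2)<-0.035$. Thus $m(r)\le-0.035+0.07\,(5/2-r)^+$.

For $r\ge5/2$ we have $PF-F\le30\,m(r)\le-1.05$. For $r<5/2$, the vanishing of
$F$ on $C$ lowers $(PF-F)/30$ by a further
$$\int_{r-1}^{3/2}\Big(s-\frac23\Big)\frac s{2r}\,ds\ge\frac{5/2-r}{12},$$
because $s(s-2/3)$ is increasing on $[1/2,3/2]$ with average $5/12$. Since
$1/12>0.07$, again $PF-F\le-1.05$.

\medskip\noindent{\bf Case 3:} $1/2\le r\le3/2$. Here $k(r,s)\le s$, so moves to
$s<1/2$ contribute at most $3/8$ to $PF$. If $r\le2/3$, moves to $s>3/2$
contribute at most $30\cdot\frac53\cdot\frac16<9$. If $r\ge2/3$, then
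$H(r)\le H(3/2)$, and convexity gives $k(r,3/2+h)\le\frac12e^{-5h/9}$. Those
moves then contribute at most
$$15\sup_h\,(5/6+h)e^{-5h/9}=27e^{-29/54}<15.9.$$
Thus $PF<16.3<54\epsilon-1$, which proves \eqref{additive}.

\medskip
By \eqref{additive}, the function $U=54+F$ satisfies $KU\le U-1$. Hence
$\E_y\tau=\sum_{j\ge0}K^j1(y)\le U(y)$ for all $y$. Run the chain from $x$ and a
stationary chain until their first regenerations, use the same draw from $Q$ for
both, and continue them identically. Since $F\le3+30r$, \eqref{shift} and
\eqref{mean} give
$$t\,\bar d_t(x)\le U(x)+\Pi(U)\le54+57+30(2.62)<190.$$

\medskip\noindent{\bf Lower bound.}
Let $\psi(r)=(r-1)^+$. We claim that
$$\tfrac14-\tfrac1e\le P\psi-\psi\le\tfrac14.$$
For $r\ge1$, this follows from $k(r,s)\le1/2$ for all $s$, together with
$k(r,r+h)\ge e^{-h}/2$ for $0<h<1$. For $r<1$ we have $\psi=0\le P\psi$. If
$r\le1/2$, then $k\le3/(4r)$ gives $P\psi\le3r/8$. If $1/2\le r<1$, then
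$P\psi\le\frac14r^2e^{H(r)-2}\le\frac14$, since $r^2e^{H(r)}$ increases on
$[1/2,1]$.

So $P\psi-\psi$ takes values in an interval of length $1/e$, and it has mean zero
under $\Pi$. Therefore
$$
\frac{t\,\bar d_t(x)}e\ge\sum_{j=1}^t\Delta_j(P\psi-\psi)
=\E_x\psi(X_{t+1})-\E_x\psi(X_1).
$$
Here $\E_x\psi(X_1)\le1/4$. Since $\psi\ge0$ and $d_t(x)\to0$, we have
$\liminf_t\E_x\psi(X_t)\ge\Pi(\psi)$, and $\Pi(\psi)\ge\sqrt2$ by \eqref{mean}.
Hence $\liminf_tt\,\bar d_t(x)\ge e(\sqrt2-1/4)>3$. \qed

\end{document}
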